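\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Stationary regimes of the multi-server queue with impatience\\
and independent service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the FCFS queue with $S$ servers and impatient customers. The inter-arrival and patience times form a stationary ergodic sequence, the service times are IID and independent of them, and all means are finite. There is no condition on the load and no renovation assumption. We prove that the long-run loss probability exists and is the same for all initial states and all stationary regimes (weak solutions). A regime exists if the service law is non-lattice, and also in every GI/GI/S+GI queue. If the support of the service law contains arbitrarily close points, we describe all regimes: either there is exactly one, in which no server ever idles, or the input carries finitely many stationary trajectories, and the queue merges with one of them from any given initial state. The regime is unique if the service law has a positive density on an interval $(a,b)$ with $b>2a$, and the constant $2$ is optimal. Without the independence assumption, existence can fail: we give a bounded IID input that admits no weak solution.
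\end{abstract}

\section{Introduction}

A queue with stationary ergodic input is usually analysed through a recursion $W_{n+1}=\varphi_n(W_n)$. If the maps $\varphi_n$ are monotone and continuous, Loynes's scheme \cite{Loy} gives a stationary solution. If the system forgets its state from time to time, the renovation theory of Borovkov and Foss \cite{BF} does. In the remaining cases one looks for a \emph{weak} solution, defined on an extension of the probability space of the input. We call such a solution a \emph{regime}.

The First Come, First Served (FCFS) queue with impatient customers is a basic example of the last situation. Its workload is tight at any load. But its driving map is neither monotone nor continuous, because an arbitrarily small delay can make a customer leave with all her work. Three questions arise. Is there a regime? How many are there? Is the loss probability determined by the input?

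The single-server queue with independent inputs was studied by Baccelli, Boyer and H\'ebuterne \cite{BBH}. Kang and Ramanan \cite{KR} constructed stationary distributions for many servers and renewal arrivals under regularity assumptions. Weak solutions of loss systems go back to Lisek, Flipo and Neveu \cite{Lis,Fli,Nev}, and general schemes are given in \cite{AK,Moy15}. Our starting point is the paper of Moyal \cite{Moy17} on $S$ servers and stationary ergodic input. It proves existence and uniqueness under a renovation condition and, for independent inputs, when a service time can be shorter than an inter-arrival time. It also gives a weak solution when service and inter-arrival times lie on a common lattice.

We show that the lattice assumption cannot simply be dropped, even for one server and bounded IID input (Theorem \ref{th:none}). This contradicts the general existence statement in the preprint \cite[Theorem 5.2]{Moy08}. We then turn to the G/GI/S+G queue, in which the service times are IID and independent of an arbitrary stationary ergodic sequence of inter-arrival and patience times. For this queue we prove the following.
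\begin{itemize}
\item The loss probability depends neither on the initial state nor on the regime (Theorem \ref{th:loss}).
\item A regime exists for every non-lattice service law, and every GI/GI/S+GI queue has a stationary distribution (Theorem \ref{th:exist}).
\item If the support of the service law contains arbitrarily close points, there are finitely many ergodic regimes. Either the regime is unique and no server idles, or all regimes live on one finite extension of the input, which absorbs the queue in finite time (Theorem \ref{th:class}).
\item A positive service density on an interval $(a,b)$ with $b>2a$ forces uniqueness, whatever the arrivals and patience times (Theorem \ref{th:unique}).
\end{itemize}

The main step is Lemma \ref{lem:trial}. It shows that if idleness is possible at all, then a prescribed server can be made free, from any bounded state. This yields the finiteness that a lattice assumption supplies in \cite{Moy15,Moy17}. Several other ingredients are borrowed. Attaching service times to the order of service, which restores monotonicity, is a device of Sonderman \cite{Son} and of Bhattacharya and Ephremides \cite{BE}. The compactness scheme behind Theorem \ref{th:exist} is that of Anantharam and Konstantopoulos \cite{AK}; our contribution there is the estimate near the discontinuity. The counting of atoms in Theorem \ref{th:class} is in the tradition of \cite{Lis,Nev,Moy15}. Lemma \ref{lem:causal} uses a form of Pinsker's entropy formula, and is related to the zero entropy of piecewise isometries \cite{Buz}.

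Two cases are left open. We do not prove existence for lattice service times outside cases (b) and (c) of Theorem \ref{th:exist}. We do not classify the regimes when the support of the service law is uniformly discrete.

\section{Preliminary}

\subsection{Main notation}
Fix $S\ge1$. For $u\in\R^S$, let $\overline u$ be its nondecreasing rearrangement and $u^+$ its coordinatewise positive part. Let $E$ be the set of nondecreasing vectors of $\R_+^S$, ordered coordinatewise. Write $\mathbf e_1=(1,0,\dots,0)$, $\mathbf 1=(1,\dots,1)$ and $\N=\{0,1,\dots\}$. A law is \emph{lattice} if it is carried by $h\N$ for some $h>0$.

\subsection{Stochastic recursions and weak solutions}
Let $(\Omega,\P,\theta)$ be the canonical space of a stationary ergodic sequence $(\alpha_n)_{n\in\Z}$, with its shift. Let $\varphi$ be a random map of $E$ determined by $\alpha_0$, and put $\varphi_n=\varphi\circ\theta^n$. A \emph{trajectory} is a sequence with $W_{n+1}=\varphi_n(W_n)$. The one started from $x\in E$ at time $0$ is denoted by $W^{[x]}$.

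\begin{definition}
A \emph{regime}, or weak solution, is the law of a stationary sequence $(\alpha_n,W_n)_{n\in\Z}$ such that $(\alpha_n)$ has law $\P$ and $W$ is a trajectory. Equivalently, it is a probability on $\Omega\times E$ with first marginal $\P$ that is invariant under $(\omega,u)\mapsto(\theta\omega,\varphi[\omega](u))$.
\end{definition}

Since $\P$ is ergodic, every regime is a mixture of ergodic regimes. We write $Q^x_N$ for the average over $0\le n<N$ of the laws of $(\theta^n\omega,W_n^{[x]})$.

\section{FCFS system with $S$ servers and impatient customers}

\subsection{The model}
Customer $C_n$ arrives at time $T_n$, where $T_0=0$ and $T_{n+1}=T_n+\tau_n$. She requests a service of length $\sigma_n$, and is lost if it has not begun by her \emph{deadline} $d_n=T_n+D_n$. Throughout, $\alpha_n=(\tau_n,\sigma_n,D_n)$ is stationary, ergodic, nonnegative and integrable, with $\tau_n>0$ and $\E\sigma_n>0$. We omit the index $0$ when convenient, and put $\xi=(\tau_n,D_n)_{n\in\Z}$. Almost surely, each bounded set meets finitely many of the intervals $[T_n,d_n]$.

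\subsection{Workload vector}
As shown in \cite{Moy17}, the ordered workloads at arrival times are driven by
\begin{equation}\label{eq:phi}
\varphi(u)=\overline{\bigl[u+\sigma\ind_{\{u(1)\le D\}}\mathbf e_1-\tau\mathbf 1\bigr]^+}.
\end{equation}
We also use labelled servers and absolute time. Start from the \emph{release times} $R_0=W_0$. Customer $C_n$ is offered a server $i$ with the least $R_n(i)$. Ties may be broken by any rule that does not use $\sigma_n,\sigma_{n+1},\dots$. She is served if $R_n(i)\le d_n$. Her service then starts at $R_n(i)\vee T_n$, and $R_{n+1}(i)=(R_n(i)\vee T_n)+\sigma_n$. All other release times are unchanged. Thus $W_n=\overline{[R_n-T_n\mathbf 1]^+}$. Server $i$ is \emph{free at $n$} if $R_n(i)\le T_n$, and it \emph{idles} if $R_n(i)<T_n$ for some $n$.

Let $Z=[\sup_{k<0}(d_k+\sigma_k)]^+$, which is a.s.\ finite. Since $C_k$ leaves by time $d_k+\sigma_k$,
\begin{equation}\label{eq:bound}
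W_n(S)\le (W_0(S)-T_n)\vee (Z\circ\theta^n),\qquad n\ge0.
\end{equation}
So $W_n(S)\le Z\circ\theta^n$ for all large $n$, and for all $n\ge 0$ if $W_0(S)\le Z$. In a regime, $W_0(S)\le Z$ a.s. Next, define
\[
V_L=\Bigl\{T_m+\sum_{k\in K}\sigma_k:\ -L\le m\le0,\ K\subset\{m,\dots,-1\}\Bigr\},\qquad |V_L|\le2^{L+1}.
\]
By considering the last index at which a server is free, we get
\begin{equation}\label{eq:V}
\text{server $i$ is free at some }m\in[n-L,n]\ \Longrightarrow\ [R_n(i)-T_n]^+\in V_L\circ\theta^n .
\end{equation}

Finally, let $n_1<n_2<\cdots$ be the indices of the served customers, put $\varsigma_k=\sigma_{n_k}$, and let $r_k$ be the ordered release vector just after $C_{n_k}$ is assigned. Starting from $(n_0,r_0)=(-1,W_0)$, and with $y_k=r_{k-1}(1)$,
\begin{equation}\label{eq:order}
n_k=\min\{n>n_{k-1}:d_n\ge y_k\},\qquad
r_k=\overline{\bigl((y_k\vee T_{n_k})+\varsigma_k,\ r_{k-1}(2),\dots,r_{k-1}(S)\bigr)}.
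\end{equation}
For fixed $\xi$ and $(\varsigma_k)$, this recursion is nondecreasing in $(n_{k-1},r_{k-1})$.

\section{Stability results}

\subsection{Preliminary}
Let $\Gamma$ be the support of the law of $\sigma$, and $s=\min\Gamma$. We use two assumptions.
\begin{itemize}
\item[(I)] The sequence $(\sigma_n)$ is IID and independent of $\xi$.
\item[(G)] The set $\Gamma$ contains pairs of distinct points arbitrarily close to each other.
\end{itemize}
Assumption (G) holds whenever the law of $\sigma$ is not purely atomic. It implies that this law is non-lattice.

A finite family of times $y_1\le\dots\le y_K$ is \emph{feasible} if there are integers $m_1<\dots<m_K$ with $T_{m_k}\le y_k\le d_{m_k}$ for all $k$. Feasibility is a closed condition, and it passes to subfamilies. A \emph{pattern} is the union, with multiplicities, of $S$ finite real sequences whose increments belong to $\Gamma$. The event that all patterns are feasible can be checked on countably many patterns and is $\theta$-invariant, so its probability is $0$ or $1$.

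\begin{definition}
The input is \emph{saturating} if almost surely all patterns are feasible.
\end{definition}

The input is not saturating if $s=0$, or if with positive probability some instant lies in fewer than $S$ of the intervals $[T_n,d_n]$. It is saturating if $\tau\le c$ and $\sigma\wedge D\ge Sc$ for a constant $c$. Indeed, in that case $y_{k+S}\ge y_k+Sc$, and one can take for $m_k$ the first $m>m_{k-1}$ with $T_m\ge y_k-Sc$.

\subsection{Main results}

\begin{theorem}\label{th:none}
Let $S=1$. Let the triples $(\tau_n,\sigma_n,D_n)$ be IID, equal to $(1,2,1)$ with probability $1/2$ and otherwise to $(U,U,1+U)$, with $U$ uniform on $(0,1)$. Then there is no regime.
\end{theorem}

\paragraph{Loss probability and existence.}

\begin{theorem}\label{th:loss}
Assume (I), and let
\[
p=\sup_{L\ge1}\frac1L\sum_{n<L}\P\bigl(W^{[\mathbf 0]}_n(1)>D_n\bigr).
\]
For every $x\in E$, the fraction of lost customers in $W^{[x]}$ converges a.s.\ to $p$. In every regime, $\P(W_0(1)>D_0)=p$.
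\end{theorem}

This fails for dependent service times. Take $S=1$, $\tau=1$, $D=0$, and let $\sigma_n$ alternate between $2$ and $4$. One regime loses half of the customers, and another loses three quarters.

\begin{theorem}\label{th:exist}
Assume (I). A regime exists in each of the following cases:
\begin{itemize}
\item[(a)] the law of $\sigma$ is non-lattice;
\item[(b)] $\sigma\in h\N$ a.s., and $N^{-1}\sum_{n<N}\P(d_n-d_0\in h\Z)\to0$;
\item[(c)] $\sigma,\tau\in h\N$ a.s.
\end{itemize}
In cases (a) and (b), the sequence $(Q^x_N)$ is tight for every $x$, and its limit points are regimes. If $(\tau_n)$, $(\sigma_n)$ and $(D_n)$ are independent IID sequences, one of the three cases always applies, and the Markov chain $(W_n)$ has a stationary distribution.
\end{theorem}

Case (c) is \cite[Theorem 2]{Moy17}.

\paragraph{Description of all regimes.}

\begin{theorem}\label{th:class}
Assume (I) and (G).
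\begin{itemize}
\item[(i)] If the input is not saturating, there is a random set $H\subset E$ on $\Omega$, of constant cardinality $c$ with $1\le c<\infty$, such that $\varphi$ maps $H$ bijectively onto $H\circ\theta$ a.s. There are at most $c$ ergodic regimes. In each of them, given the input, $W_0$ is uniform on an invariant random subset of $H$. For every $x\in E$, almost surely $W_n^{[x]}\in H\circ\theta^n$ for all large $n$.
\item[(ii)] If the input is saturating, there is exactly one regime, and $Q_N^x$ converges weakly to it for every $x$. In this regime no server idles, and $1-p=S\,\E\tau/\E\sigma$. The service starts form a superposition of $S$ independent stationary renewal processes, independent of $\xi$.
\end{itemize}
\end{theorem}

Several ergodic regimes can occur in (i), even with independent inputs. Take $S=2$, $\tau=1$, $D=0$ and $\sigma$ uniform on $(3,4)$. The periodic admission sequences $1100\,1100\cdots$ and $1010\,1010\cdots$ give two of them.

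\paragraph{Uniqueness.}

\begin{theorem}\label{th:unique}
Assume (I). Suppose that the absolutely continuous part of the law of $\sigma$ has an a.e.\ positive density on an interval $(a,b)$ with $b>2a>0$. Then there is exactly one regime. Conversely, if $a\le\sigma\le b<2a$ a.s., then for every $S$ there is a periodic $\xi$ with at least two ergodic regimes.
\end{theorem}

\section{Proofs}

\subsection{Non-existence}

\begin{proof}[Proof of Theorem \ref{th:none}]
The first type of customer maps $x$ to $x+1$ if $x\le1$, and to $x-1$ otherwise. The second type fixes $x$ if $x\le1+U$, and maps it to $x-U$ otherwise. Every trajectory therefore enters $(0,2]$ and stays there. So a regime would be carried by $(0,2]$.

On this interval put $y(x)=x-\ind_{\{x>1\}}\in(0,1]$. The first type preserves $y$ and exchanges $(0,1]$ with $(1,2]$. The second type lowers $y$ by $U$ if $x>1$ and $y>U$, and otherwise changes nothing. In a regime, $y(W_n)$ is stationary and nonincreasing, hence a.s.\ constant in $n$, and it is positive.

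Almost surely, for every $\eps>0$, the input contains three consecutive customers of the second, first and second type, with both values of $U$ below $\eps$. If $y>\eps$, these three customers lower $y$ strictly. This is a contradiction.
\end{proof}

\subsection{Regimes do not anticipate}
From now on we assume (I). Let $\G_n$ be generated by $\xi$ and $(\sigma_k)_{k<n}$, and let $\F_n$ be generated by $\G_n$ and $W_0$. A trajectory is \emph{admissible} if $(\sigma_n)_{n\ge0}$ is independent of $\F_0$.

In an admissible trajectory, whether $C_n$ is served, and by which server, is decided by $\F_n$. Each server serves infinitely many customers. Hence $(\varsigma_k)$ is IID with the law of $\sigma$, and independent of $\F_0$. Likewise, the $S$ lists of service times performed by the individual servers are independent IID sequences, independent of $\F_0$.

The definition of a regime does not require admissibility, but it comes for free.

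\begin{lemma}\label{lem:causal}
Every regime is admissible. Consequently, a regime is determined by the law of $(\xi,W_0)$.
\end{lemma}

\begin{proof}
We may assume that the regime is ergodic. We need the following fact: the longest strictly decreasing subsequence of the first $N$ terms of a stationary ergodic real sequence has length $o(N)$ a.s. To see this, cut $\R$ into finitely many intervals, each a single point or of probability at most $\eps$. The subsequence visits them during disjoint time intervals. By Birkhoff's theorem, its length is at most $\eps N+o(N)$.

Fix a finite set $C\subset\R_+$ containing $0$. Put $X_n=W_n+\sigma_n\ind_{\{W_n(1)\le D_n\}}\mathbf e_1-\tau_n\mathbf 1$. Let $g_n$ be the vector listing, in this order, the numbers
\[
W_n(1)-D_n,\qquad X_n(i)-c\quad(1\le i\le S,\ c\in C),\qquad X_n(i)-X_n(j)\quad(1\le i<j\le S).
\]
Let $J_{n+1}$ be the vector of their signs in $\{-,0,+\}$, and write $J_1^n=(J_1,\dots,J_n)$.

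Consider a second trajectory $W'$ with the same input and the same $J_1^n$, started from another point. Put $v(0)=0$ and $v(i)=W_0'(i)-W_0(i)$. The signs determine who is served, which coordinates are reset to zero, and how the coordinates are sorted. So for $m\le n$ we have $W'_m(i)-W_m(i)=v(\lambda_m(i))$, where $\lambda_m(i)\in\{0,\dots,S\}$ depends only on $J_1^m$. It follows that
\[
g'_m(r)-g_m(r)=v(i)-v(j)
\]
for a pair $(i,j)$ determined by $r$ and $J_1^m$, provided that $r=1$ or that $C_m$ has the same fate in both trajectories. Call $(r,i,j,\operatorname{sign}g_m(r))$ the \emph{type} of $(m,r)$.

Suppose that $J'_{n+1}\ne J_{n+1}$, and let $r$ be the first component in which they differ. Adding $v(i)-v(j)$ changes the sign of $g_n(r)$. It does not change the sign of $g_m(r)$ for any $0\le m<n$ such that $(m,r)$ has the same type as $(n,r)$. Hence $|g_n(r)|<|g_m(r)|$ for all such $m$. Call $n$ a \emph{record} if this last property holds for some $r$. This notion involves $W$ alone. There are finitely many types, so by the fact above the records have density zero a.s.

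Now predict $J_{n+1}$ by the first symbol, in a fixed order, that is compatible with $J_1^n$ and the input for some initial state. This predictor is measurable, since compatibility is a finite system of linear inequalities. It can be wrong only at a record. By Fano's inequality, the conditional entropies $h_n=\mathrm H(J_{n+1}\mid J_1^n,\G_{n+1})$ satisfy $\sum_{n<N}h_n=o(N)$.

Put $f_n=\mathrm H(J_1^n\mid\G_n)$, and let $i_n=\mathrm I(J_1^n;\sigma_n\mid\G_n)$ be the conditional mutual information. The chain rule gives $f_{n+1}=f_n-i_n+h_n$. Since $f_0=0$ and $f_N\ge0$, we get $\sum_{n<N}i_n=o(N)$. By stationarity, $i_n$ is nondecreasing. Hence $i_n=0$ for all $n$, and $\sigma_n$ is independent of $(\G_n,J_1^n)$.

The symbol $J_m$ locates the coordinates of $W_m$ relative to $C$. Let $C$ increase to $\mathbb Q_+$ and use stationarity. We find that $\sigma_n$ is independent of $(\G_n,(W_m)_{m\le n})$, which gives admissibility. The law of $(\xi,W_0)$ then determines that of $(\alpha_n,W_n)_{n\ge0}$, hence the regime.
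\end{proof}

\subsection{Loss probability and existence}

\begin{proof}[Proof of Theorem \ref{th:loss}]
Let $K_L(x)$ be the number of served customers among $C_0,\dots,C_{L-1}$ when $W_0=x$. Put $A_L=\E[K_L(\mathbf 0)\mid\xi]$. Run \eqref{eq:order} with a common sequence $(\varsigma_k)$ from the three states $(-1,\mathbf 0)$, $(-1,x)$ and $(m-1,T_m\mathbf 1)$. The last one describes a system that $C_m$ finds empty. Monotonicity gives, for $0\le m<L$,
\begin{equation}\label{eq:sandwich}
A_{L-m}\circ\theta^m-L\ind_{\{x(S)>T_m\}}\ \le\ \E[K_L(x)\mid\xi]\ \le\ A_L .
\end{equation}

Take any admissible trajectory, and let $K_{n,n'}$ count the served customers with index in $[n,n')$. The variables $K_{n,n+L}-\E[K_{n,n+L}\mid\F_n]$ are bounded martingale differences along each residue class modulo $L$. So their averages tend to $0$ a.s. Also,
\[
\sum_{n<N}K_{n,n+L}=LK_{0,N}+O(L^2).
\]
Apply \eqref{eq:sandwich} at each time $n$, then \eqref{eq:bound} and Birkhoff's theorem. Almost surely,
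\[
\frac{\E A_{L-m}}L-\P(Z>T_m)\le\liminf_N\frac{K_{0,N}}N\le\limsup_N\frac{K_{0,N}}N\le\frac{\E A_L}L .
\]
Take the infimum over $L$ on the right. On the left, let $L\to\infty$ and then $m\to\infty$. This gives $K_{0,N}/N\to\inf_L\E A_L/L=1-p$. By Lemma \ref{lem:causal} the same holds in any regime, and taking expectations yields the last assertion.
\end{proof}

We use the renewal theorem in two standard forms \cite[Chapter XI]{Fel}. For a non-lattice law on $\R_+$ with finite mean $\mu>0$, the renewal measure satisfies $\mathcal U([t,t+\eps])\to\eps/\mu$ as $t\to\infty$. Also, the renewal process seen from time $t$ converges in law to the stationary renewal process.

\begin{proof}[Proof of Theorem \ref{th:exist}]
Let $W=W^{[x]}$, with $x=\mathbf 0$ in case (c). Say that there is a \emph{near miss} at $n$ if $0<W_n(1)-D_n<\eps$, and put
\[
q(\eps)=\limsup_N\frac1N\sum_{n<N}\P(\text{near miss at }n).
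\]
We first show that $q(0+)=0$ suffices. By \eqref{eq:bound}, the averaged laws of $(\theta^n\omega,W_n,W_{n+1})$ are tight. In any limit $(\omega,W,W')$, the pairs $(\omega,W)$ and $(\theta\omega,W')$ have the same law. The set
\[
\{W'=\varphi(W),\ W(1)-D\notin(0,\eps)\}
\]
is closed, so it has limit probability at least $1-q(\eps)$. If $q(0+)=0$, then $W'=\varphi(W)$ a.s., and the limit is a regime.

A near miss at $n$ means that the offered server $i$ has $R_n(i)\in(d_n,d_n+\eps)$. Fix $L$ and let $n\ge L$. By \eqref{eq:V}, the probability that this happens with a server that was free at some index in $[n-L,n]$ is at most
\[
\P\bigl(V_L\cap(D,D+\eps)\ne\emptyset\bigr).
\]
This tends to $0$ with $\eps$, because $V_L$ is finite. It remains to treat the other servers.

(a) For such a server, $R_n(i)$ is a point of the renewal sequence that starts at $R_{n-L}(i)$ and whose increments are the subsequent service times of that server. Fix $\eps_0>0$ and put $\psi(t)=\sup_{t'\ge t}\mathcal U([t',t'+\eps_0])$. Conditioning on $\F_{n-L}$ and using \eqref{eq:bound}, we get
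\[
q(0+)\le\E\bigl[1\wedge S\psi(T_L-Z)\bigr].
\]
Letting $L\to\infty$ gives $q(0+)\le S\eps_0/\E\sigma$, and $\eps_0$ is arbitrary.

(b) Cut the indices into blocks of length $L$. Within a block, the release time of a server is constant modulo $h$ until that server is free. Let $M_{L,\eps}$ be the largest number of the points $d_0,\dots,d_{L-1}$ that lie in one arc of length $\eps$ of $\R/h\Z$. The remaining near misses then number at most $S\,\E M_{L,\eps}$ per block in expectation. As $\eps\downarrow0$, $M_{L,\eps}$ decreases to a limit $M_L$ with
\[
\E M_L^2\le\sum_{0\le m,n<L}\P(d_m-d_n\in h\Z)=o(L^2).
\]
Hence $q(0+)\le S\,\E M_L/L\to0$.

(c) Here $W_n(1)\in h\N$, so $q(\eps)\le\P(h\N\cap(D,D+\eps)\ne\emptyset)\to0$.

Finally, let the three sequences be independent and IID, with $\sigma\in h\N$. If $\tau\in(h/k)\N$ a.s.\ for some integer $k\ge1$, case (c) applies. Otherwise $\E e^{2\pi ik\tau/h}\ne1$ for all $k\ne0$. The averaged laws of $T_n$ modulo $h$ then converge to the uniform law, so the mass they give to any fixed point tends to $0$. For $n\ge1$, the variable $D_n-D_0$ is independent of $T_n$ and its law does not depend on $n$. So case (b) applies. In all cases the independence of $W_n$ and $\alpha_n$ passes to the limit, and the limit law of $W$ is stationary for the Markov chain.
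\end{proof}

\subsection{The non-saturating case}

\begin{lemma}\label{lem:trial}
Assume (I) and (G), and let the input be non-saturating. There are $B<\infty$, $\ell\in\N$, $p_0>0$ and an event $\Xi$ depending only on $\xi$, with $\P(\Xi\cap\{Z\le B\})>0$, that have the following property. Start from any real release times $R_0(i)\le B$, tag one server, and break ties against it. On $\Xi$, given $\xi$, the tagged server is free at some $n\le\ell$ with probability at least $p_0$.
\end{lemma}

\begin{proof}
Choose $B>0$ with $\P(Z\le B)>1/2$. We shall construct $\Xi$ with $\P(\Xi)>1/2$.

If $s=0$, take $\Xi=\{\tau_{\ell-1}\ge\beta,\ T_\ell\ge B+\beta\}$ with $\beta$ small and $\ell$ large. When $\sigma_0,\dots,\sigma_{\ell-1}\le\beta/\ell$, all servers are free at $\ell$. So assume $s>0$. We first gather all servers just ahead of the tagged one. We then send them along an infeasible pattern, giving the tagged server the branch that fails first.

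\emph{Step 1: an infeasible pattern with a common origin.}
A \emph{word} is a finite sequence of \emph{letters} in $\Gamma$. Its \emph{marks} are its partial sums, including $0$. If $a,a+\eta\in\Gamma$, the sums $ka+j\eta$ with $0\le j\le k$ come within $\eta$ of every number larger than or equal to $a\lceil a/\eta\rceil$.

Almost surely some pattern is infeasible. It stays so when its points are moved slightly or further points are added. By (G) and the preceding remark, we can therefore prolong its $S$ sequences backwards to a common origin, after small translations. We also prolong them forwards. We may take the letters in a countable dense subset of $\Gamma$, and the origin rational and such that no point is an arrival time or a deadline.

This leaves countably many choices. So there are deterministic $t\in\R$, $z>0$, $\gamma\in(0,s/2)$ and words $w_1,\dots,w_S$, each of sum greater than $z$, whose distinct marks are more than $2\gamma$ apart, and for which the following event $\Xi_0$ has positive probability:
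\begin{itemize}
\item the family of points $t+\mu$, where $\mu$ runs with multiplicity over the marks not exceeding $z$, is infeasible;
\item no arrival time or deadline is within $\gamma$ of a point $t+\mu$, for any mark $\mu$.
\end{itemize}

\emph{Step 2: constants.}
Choose $a,a+\eta\in\Gamma$ with $0<\eta<\gamma/10$. Put $k_0=\lceil B/a\rceil+1$ and $k_1=\lceil4(B+a)/\eta\rceil$. Take
\[
\Theta\ge2(B+a)+(k_1+1)a+\eta+a\lceil a/\eta\rceil
\]
so large that, with probability greater than $3/4$, there is an $m$ with $\theta^m\omega\in\Xi_0$ and $t^*:=T_m+t\in[\Theta,2\Theta]$. This is possible by the ergodic theorem. We use the least such $m$. Take $\ell$ so large that $T_\ell>2\Theta+z+\gamma$ with probability greater than $3/4$. Let $\Xi$ be the intersection of these two events.

We shall prescribe letters for at most $M$ services, where $M$ depends only on the constants above. Put $\kappa=\eta/100$ and $\zeta=\kappa/M$. For each letter $c$ that is used, split $[c-\zeta,c+\zeta]$ at a median of the law of $\sigma$ conditioned on that interval. This gives a lower and an upper closed interval, both of positive probability. To \emph{give the letter $c$} to a server means to require that its service time lies in the upper interval if the server is tagged, and in the lower one otherwise.

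Only finitely many letters are used, and each prescription will be decided before the service time concerned is revealed. So all prescriptions are met with conditional probability at least some constant $p_0>0$. Suppose that they are met. We stop as soon as the tagged server is free, so in what follows it has not yet been free. In particular its initial release time $\rho$ lies in $(0,B]$.

\emph{Step 3: gathering the servers.}
Give the tagged server the letter $a$ for its first $k_0$ services. \emph{Round} $k\ge1$ consists of its $(k_0+k)$-th service and of the $k$-th service of each other server $j$. Denote their start times by $b_k$ and $b_k^j$. Let $u_k$ be $\rho$ plus the sum of the letters given to the tagged server before round $k$. Then $|b_k-u_k|\le\kappa$ and $B+a<u_1\le2(B+a)$.

We use the following observation. Suppose that the release time of $j$ before its service of round $k$ is at most that of the tagged server. Then $j$ is assigned that service first, to an earlier customer, and so $b^j_k\le b_k$. The hypothesis holds for $k=1$.

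In rounds $1,\dots,k_1$, give the tagged server the letter $a$. Give server $j$ the letter $a+\eta$ if $u_k-b_k^j>2\eta$, and the letter $a$ otherwise. In the first case $b_k-b_k^j>2\eta-\kappa>\eta+2\zeta$. In the second case the service of $j$ is no longer than that of the tagged server. Either way $j$ finishes no later than the tagged server, so $b^j_k\le b_k$ persists.

The lag $u_k-b^j_k$ is initially at most $2(B+a)$. It decreases by at least $\eta/2$ in a round where it exceeds $2\eta$, and otherwise increases by at most $\zeta$. After $k_1$ rounds it is at most $2\eta+\zeta$.

Next, give all servers the letters of one common word $v$ in $a$ and $a+\eta$. The order is preserved, and the lags stay below $2\eta+\kappa$. In one last round, give $a+\eta$ to the tagged server and $a$ to the others. By the choice of $\Theta$, we can choose $v$ at time $0$, of length at most $2\Theta/a+1$, so that $\rho$ plus all the letters given to the tagged server is within $\eta$ of $t^*$. After the last round, the release times $r$ of the tagged server and $r^j$ of the others satisfy
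\begin{equation}\label{eq:bunch}
t^*-5\eta\le r^j\le r-\eta/2,\qquad |r-t^*|\le\eta+\kappa .
\end{equation}
The tagged server starts its last round before $t^*-a+\kappa<t^*-5\eta$. So when that service is assigned, to a customer $C_{n_0}$ say, all services of the rounds have been assigned, and no later one has.

\emph{Step 4: the failing branch.}
Let $y_1\le y_2\le\cdots$ be the points $t^*+\mu$, where $\mu$ runs with multiplicity over the marks of $w_1,\dots,w_S$. Define $n_k=\min\{n>n_{k-1}:d_n\ge y_k\}$. By infeasibility, there is a first $k$ with $T_{n_k}>y_k$, and it satisfies $y_k\le t^*+z$. Give the tagged server a word $w_i$ that has the mark $y_k-t^*$. Distribute the other words among the other servers.

By \eqref{eq:bunch}, as long as no server idles, each release time is within $6\eta<\gamma$ of its nominal value $t^*+\mu$. Among release times with the same nominal value, that of the tagged server is the latest, because $\eta/2>2\kappa$. Distinct nominal values are more than $2\gamma$ apart, and none is within $\gamma$ of an arrival time or a deadline. By induction on $k'<k$, the $k'$-th service after that of $C_{n_0}$ therefore goes to $C_{n_{k'}}$, and starts without idling within $\gamma$ of $y_{k'}$.

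After these $k-1$ services, the tagged server has used all its nominal values below $y_k$. It has not used $y_k$, since it comes last among the servers with that value and at least one of them remains. The next served customer is $C_{n_k}$, and she finds the tagged release time below $y_k+\gamma\le T_{n_k}$. So the tagged server is free at $n_k$. As $y_k+\gamma<T_\ell$, it is free at $n_k\wedge\ell$.
\end{proof}

\begin{lemma}\label{lem:tight}
Under the assumptions of Lemma \ref{lem:trial}, there is a sequence $\delta_L\to0$ such that every admissible trajectory satisfies
\[
\P\bigl(W_0(S)\le Z,\ W_L\notin(V_L\circ\theta^L)^S\bigr)\le\delta_L .
\]
\end{lemma}

\begin{proof}
Let $\nu_1<\nu_2<\cdots$ be the successive indices $n\ge0$ with $\theta^n\omega\in\Xi\cap\{Z\le B\}$, subject to $\nu_{j+1}>\nu_j+\ell$. They are finite stopping times and depend on the input only. On $\{W_0(S)\le Z\}$, \eqref{eq:bound} gives $W_{\nu_j}(S)\le B$.

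At each $\nu_j$, tag a server that has not been free since time $0$, if there is one. By Lemma \ref{lem:trial}, it becomes free within $\ell$ steps with conditional probability at least $p_0$. After $S$ successes every server has been free, and \eqref{eq:V} applies. So we can take
\[
\delta_L=\inf_{j}\bigl[\P(\nu_j+\ell>L)+\P(\mathrm{Bin}(j,p_0)<S)\bigr].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}(i)]
Regimes exist by Theorem \ref{th:exist}. Let $\pi$ be an ergodic one, and let $\mu_\omega$ be the conditional law of $W_0$ given the input. By Lemmas \ref{lem:causal} and \ref{lem:tight},
\begin{equation}\label{eq:mass}
\E\,\mu_\omega(V_L^S)\ge1-\delta_L .
\end{equation}
So $\mu_\omega$ is purely atomic. Moreover, $\mu_{\theta\omega}$ is the image of $\mu_\omega$ under $\varphi[\omega]$. The stationary sequence $\mu_{\theta^n\omega}(\{W_n\})$ is therefore nondecreasing, hence constant in $n$, hence deterministic by ergodicity. It follows that $\mu_\omega$ is uniform on a set $H_\pi$ of constant finite cardinality $c_\pi$, and that $\varphi$ maps $H_\pi$ bijectively onto $H_\pi\circ\theta$.

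Distinct ergodic regimes are mutually singular, so their sets $H_\pi$ are a.s.\ disjoint. Fix $L$ with $\delta_L\le1/2$. By \eqref{eq:mass}, $\E|H_\pi\cap V_L^S|\ge c_\pi/2$. Summing over any finite family of ergodic regimes gives
\[
\sum_\pi c_\pi\le2\cdot2^{(L+1)S}.
\]
So there are finitely many ergodic regimes. Put $H=\bigcup_\pi H_\pi$. Every regime is carried by $H$.

Now fix $x$. By Theorem \ref{th:exist}, $Q^x_N$ converges to a regime along a subsequence. The function $g(\omega,u)=1\wedge\operatorname{dist}(u,H(\omega))$ is Lipschitz in $u$, and the first marginal of $Q_N^x$ is always $\P$. By Lusin's theorem, $\int g\,dQ_N^x\to0$ along that subsequence. For each $L$, the finite set $V_L^S\setminus H$ is a.s.\ at a positive distance from $H$. Hence $Q_N^x(u\in V_L^S\setminus H)\to0$ along the subsequence.

Lemma \ref{lem:tight}, applied at time $n-L$, and \eqref{eq:bound} give $\limsup_N Q^x_N(u\notin V_L^S)\le\delta_L$. So $Q^x_N(u\in H)\to1$ along the subsequence. The events $\{W_n^{[x]}\in H\circ\theta^n\}$ increase with $n$, so their union is almost sure.
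\end{proof}

\subsection{The saturating case}

\begin{proof}[Proof of Theorem \ref{th:class}(ii)]
Here $s>0$. By Theorem \ref{th:exist}, it suffices to describe the regimes and to show that there is only one.

\emph{Step 1: no regime idles.}
Take $B>0$ such that the event $\{\sup_{n<0}d_n<B\}$ has positive probability. On this event, start from $B\mathbf 1$. Run the second recursion in \eqref{eq:order} with $y_k$ in place of $y_k\vee T_{n_k}$. The resulting times $y_1,\dots,y_K$ form part of a pattern. So they are matched by indices $m_1<\dots<m_K$, which must be nonnegative since $y_k\ge B$. By induction, the true system has these values of $y_k$, with $n_k\le m_k$ and $T_{n_k}\le y_k$. Thus no server ever idles, and
\[
ST_n\le\sum_iR_n(i)=SB+\sum_{k:\,n_k<n}\varsigma_k\le S\bigl(T_n+W_n(S)\bigr).
\]
Divide by $n$ and use \eqref{eq:bound} and Theorem \ref{th:loss}. We obtain $(1-p)\E\sigma=S\,\E\tau$.

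In any regime, \eqref{eq:phi} gives
\[
\sum_iW_{n+1}(i)-\sum_iW_n(i)=\sigma_n\ind_{\{W_n(1)\le D_n\}}-S\tau_n+I_n,
\]
where $I_n\in[0,S\tau_n]$ is the amount added by taking positive parts. An integrable increment of a stationary sequence has mean zero. By Lemma \ref{lem:causal} and Theorem \ref{th:loss}, $\E I_n=S\,\E\tau-(1-p)\E\sigma=0$. So no server idles.

\emph{Step 2: the service starts and $\xi$ determine who is served.}
Take an ergodic regime. Let $(n_k)_{k\in\Z}$ be the indices of the served customers, with $n_0<0\le n_1$, and let $y_k$ be their start times. Then $n_k=\min\{n>n_{k-1}:d_n\ge y_k\}$.

Start this same recursion at rank $j$ from $\min\{n:d_n\ge y_j\}$. Its value at rank $k$ is at most $n_k$, and is nondecreasing as $j\downarrow-\infty$. So it stabilises at some $m_k\le n_k$. The sequence $(m_k)$ satisfies the same recursion, and is a function of $\xi$ and $(y_k)$. We claim that $m_k=n_k$.

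Put $\Delta_k=\#\{n\in(m_k,n_k]:d_n\ge y_k\}$, which vanishes only if $m_k=n_k$. At rank $k+1$, each of the two sequences moves past exactly one customer whose deadline is at least $y_{k+1}$. Therefore
\[
\Delta_{k+1}=\#\{n\in(m_k,n_k]:d_n\ge y_{k+1}\}\le\Delta_k .
\]
By stationarity and ergodicity, $\Delta_k$ is a deterministic constant. If it is positive, the index $n_k$ must be counted in $\Delta_{k+1}$, so that a.s.
\begin{equation}\label{eq:slack}
d_{n_k}\ge y_{k+1}\quad\text{for all }k .
\end{equation}
We show that this is impossible. By recurrence and ergodicity, $D^*=\liminf_{k\to\infty}D_{n_k}$ is a finite constant. By (G), there are $\eta>0$ and sets $A,A'$ of positive probability for $\sigma$ such that $\eta\le a'-a\le s$ for all $a\in A$ and $a'\in A'$. Fix an integer $M>D^*/\eta$.

Keep $\xi$ and $W_0$, and consider the $S$ lists of service times used from time $0$ on. Condition the first $M$ entries of each list to lie in $A$. Then replace these entries, one at a time, by independent variables conditioned to lie in $A'$. Each of the $SM+1$ resulting systems has a law that is absolutely continuous with respect to the original one. So in each of them, a.s., no server idles, \eqref{eq:slack} holds for $k\ge1$, and $\liminf D_{n_k}=D^*$.

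One replacement delays a tail of the start times of one server by at most $s$. These start times are at least $s$ apart. Hence the new ordered start times satisfy $y_k\le y_k'\le y_{k+1}$. Together with \eqref{eq:slack}, this gives $n'_k=n_k$ for all $k\ge1$, by induction. So all $SM+1$ systems serve the same customers.

Between the first system and the last, all but finitely many start times are delayed by at least $M\eta$. So for large $k$, customer $C_{n_k}$ waits at least $M\eta$ in the last system, and $D_{n_k}\ge M\eta>D^*$. This contradiction proves the claim.

\emph{Step 3: identification.}
Given $\F_0$, the start times of the $S$ servers are independent renewal sequences, and $T_n\to\infty$ is known. So the marked point process $\{(y_k-T_n,\sigma_{n_k})\}$ converges in conditional law as $n\to\infty$. The limit is the superposition of $S$ independent stationary renewal processes, each point being marked by the next gap in its own process. By stationarity, $\{(y_k,\sigma_{n_k})\}$ has exactly this law and is independent of $\xi$. In particular, the $y_k$ are a.s.\ distinct.

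By Step 2, the indices $n_k$ are functions of this process and of $\xi$. So is $W_0$, which consists of the $S$ largest of the numbers $y_k+\sigma_{n_k}$ with $n_k<0$. The law of $(\xi,W_0)$ is thus the same in all ergodic regimes, and Lemma \ref{lem:causal} concludes the proof.
\end{proof}

\subsection{Uniqueness}

\begin{proof}[Proof of Theorem \ref{th:unique}]
A regime exists by Theorem \ref{th:exist}. Suppose that there are two ergodic ones. By Lemma \ref{lem:causal}, some bounded measurable function $f(\xi,W_0)$ has different means under them. By Birkhoff's theorem and admissibility, we can fix $\xi$, $x$ and $x'$ such that the time averages of $f$ along $W^{[x]}$ and $W^{[x']}$ converge a.s.\ to these two means. This remains true if each list $(\varsigma_k)$ is given a law that is absolutely continuous with respect to the IID law. We construct a pair of such lists for which the two workloads eventually coincide.

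Let $N(t)$ and $N'(t)$ be the numbers of customers in service or waiting at time $t$, including those who will be lost. We consider $t\ge t_0:=x(S)\vee x'(S)$. Under FCFS, the waiting customers are the $(N(t)-S)^+$ most recent arrivals among those whose deadline has not passed. So the two waiting sets are nested, and they coincide when $N=N'$.

Since $b>2a$, we can choose $a<a_1<a_2<a_3<b-a$. Draw the services that start by time $t_0$ uniformly in $(a,a_3)$. Suppose that $N(t_0)\ge N'(t_0)$, the other case being symmetric. After $t_0$, draw services uniformly in $(a,a_1)$ for the first system and in $(a_2,a_3)$ for the second. All draws are independent. Let $t^*$ be the first $t\ge t_0$ with $N(t)=N'(t)$.

While $N>N'$, arrivals and deadlines neither increase $N-N'$ nor make it negative, because the waiting sets are nested. Service completions change it by one. They a.s.\ coincide neither with each other nor with arrivals or deadlines. So $N>N'$ on $[t_0,t^*)$.

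On that interval, the first system has at least one busy server, and at least as many as the second. Let $\beta(t)\ge t-t_0$ be its total busy time in $[t_0,t]$. Up to bounded errors, the first system completes at least $\beta(t)/a_1$ services in $[t_0,t]$, and the second at most $\beta(t)/a_2$. If $t^*$ were infinite, $N-N'$ would tend to $-\infty$. Hence $t^*<\infty$.

At $t^*$, the two systems have the same waiting set and the same number of busy servers. Every service in progress has age at most $a_3$. Pair the busy servers of the two systems. Replace the residual times of each pair by one common independent variable, uniform on $(a,b-a_3)$. This interval is nonempty, and the total lengths of these services lie in $(a,b)$. From then on, use common IID service times with the law of $\sigma$. The two workloads agree at all arrivals after $t^*$.

It remains to check absolute continuity for each system. Partition the probability space according to the number $K$ of services begun by $t^*$, and the subset of them completed by then. On each part, the completed services are coordinates of a vector that has a density. Given these, the other services have a density because of the new uniform variables. So the first $K$ services have an absolutely continuous law on $(a,b)^K$, and the later ones are independent with the law of $\sigma$. As the density of $\sigma$ is positive a.e.\ on $(a,b)$, the whole list is absolutely continuous with respect to the IID law. This is the required contradiction.

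For the converse, take $D=0$, a period $P\in(b,2a)$ and a small $\eps>0$. In each period, let one cluster of customers arrive at the times $i\eps$, and a second at the times $P/2+(i+1)\eps$, for $0\le i<S$. Start this periodic sequence at a uniformly chosen customer. A service begun in one cluster outlasts the next cluster, and ends before the one after. Serving exactly the first clusters, or exactly the second, gives two distinct ergodic regimes.
\end{proof}

\end{document}
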